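\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\mathrm{var}}

\begin{document}

\title{\bf Efficient Enveloped Huber Regression\\ with Many Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou, Cook and Zou proved that enveloped Huber regression (EHR), fitted by the generalized method of moments, is asymptotically normal when the number $p$ of predictors is fixed. We improve this theorem in its range of dimensions and in its variance. We construct an estimator, computed by convex optimization and linear algebra, whose contrasts have the same normal limit for $p=o(n)$ if the errors are conditionally symmetric, and for $p^2=o(n)$ if they have a bounded conditional density. The predictors need only uniformly integrable fourth moments. The errors may be heteroscedastic and need no moments, the envelope dimension is fixed but unknown, and neither sparsity nor an eigenvalue gap is assumed. No estimator has this limit throughout the model unless $p=o(n)$. We also find the semiparametric efficiency bound of the EHR model, which can be smaller than the earlier variance by an arbitrarily large factor. A weighted version of our estimator attains the bound, and the weights may be estimated at an arbitrarily slow rate.

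\vskip10pt
\noindent{\bf Keywords:} Envelope model; Huber regression; Increasing dimension; Krylov space; Semiparametric efficiency
\end{abstract}

\section{Introduction}

Envelope methods reduce estimation variance by tying a regression coefficient to a reducing subspace of a covariance matrix. They were developed for responses by Cook, Li and Chiaromonte (2010), and for predictors by Cook, Helland and Su (2013), who connected them with partial least squares. Ding et al.\ (2021) treated quantile regression. Zhou, Cook and Zou (2020, 2024), hereafter ZCZ, introduced enveloped Huber regression (EHR), which allows heavy-tailed errors whose law depends on the predictors. Their main result, Theorem 2 in the 2020 version, shows that a generalized method of moments (GMM) estimator is asymptotically normal and at least as efficient as Huber regression. The journal version adds a consistent criterion for the envelope dimension.

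That theorem leaves two questions open. The first concerns the number $p$ of predictors. An envelope is most useful when there are many immaterial directions, but the theorem keeps $p$ fixed. The GMM criterion is non-convex and has more than $p^2/2$ moment equations, so their empirical covariance matrix cannot be inverted once $p\ge\sqrt{2n}$. The second question is whether the GMM variance is the smallest that the model permits.

In this paper we address both questions, with a new estimator. Theorem \ref{main} shows that it reproduces the limit law of ZCZ under their assumptions. The same law persists for $p=o(n)$ with conditionally symmetric errors, which include all the error laws in their simulations, and for $p^2=o(n)$ with asymmetric errors of bounded conditional density. Theorem \ref{bound} identifies the efficiency bound, which the estimator attains after weighting. Theorem \ref{sharp} shows that no estimator can go beyond $p=o(n)$. We do not know whether $p^2=o(n)$ is necessary for asymmetric errors.

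We are not aware of earlier limit laws for robust envelope estimators in increasing dimension. For least squares, Cook and Forzani (2019) and Jacobson and Kwon (2025) studied prediction error with many predictors, and Basa et al.\ (2024) found the limit law of one-component partial least squares. Wu, Antonelli and Su (2025) proved normality of a functional envelope estimator on a fixed basis and consistency on a growing one. Ma, Kang and Liu (2022) studied semiparametric efficiency for inner response envelopes in fixed dimension. The closest efficiency result in high dimension is that of Koltchinskii, L\"offler and Nickl (2020), for linear functionals of an isolated eigenvector of a Gaussian covariance of effective rank $o(n)$. For Huber regression without an envelope, Zhou, Venkataramanan and Zou (2026) describe the empirical distribution of the coefficients under heteroscedasticity when $p$ is proportional to $n$ and the whitened predictors are independent.

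Our starting point is that the envelope assumption is a polynomial equation in the covariance matrix, so that its empirical residual can be estimated with negligible bias and used as a control variate. Several ingredients are borrowed. The Krylov description of the envelope is from Helland (1990) and Cook, Helland and Su (2013). Correcting an estimator through linearized constraints goes back at least to Ferguson (1958). Estimating matrix powers from independent parts of the sample is an established device (Kong and Valiant, 2018; Fan, Weng and Zhou, 2019; Chang and Kuchibhotla, 2026), as is exchanging the roles of the parts (Schick, 1986). The optimal weight is that of Chamberlain (1987), and its nearest neighbor estimation follows Robinson (1987). We smooth the loss by convolution, as Fernandes, Guerre and Horta (2021) did for quantiles, and we combine a leave-one-out expansion with the Efron--Stein inequality, as in El Karoui (2013).

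Section 2 describes the model and its polynomial form. Section 3 defines the estimator, and Section 4 states the asymptotic results. The study is theoretical, and all proofs are in the Appendix.

\section{The Model}

\subsection{Notation}

We observe $n$ independent copies of $(y,x)\in\R\times\R^p$ and write $w=(1,x^T)^T$. The dimension $p$ and the law $P_n$ of $(y,x)$ may depend on $n$. Positive constants $c,C$ do not depend on $n$, and inequalities involving them are meant for large $n$. The mean and covariance of $x$ are $\mu_x$ and $\Sigma$, and $\tilde x=x-\mu_x$. For a matrix $A$, we use $\|A\|$, $\|A\|_F$, $s_{\min}(A)$ and $A^\dagger$ for the operator norm, Frobenius norm, smallest singular value and Moore--Penrose inverse. The symbol $\PP$ denotes a sample average. For a sequence of random vectors $z=z_n$, we write $z\in\mathcal U_r$ if
\[
\lim_{T\to\infty}\limsup_{n\to\infty}\sup_{\|v\|\le1}\E\big[|v^Tz|^r1\{|v^Tz|>T\}\big]=0 .
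\]
For a fixed law, this says that $\E\|z\|^r<\infty$.

\subsection{Weighted Huber regression}

Fix $k>0$. Let $\psi(t)=\max\{-k,\min(t,k)\}$, $\psi'(t)=1\{|t|<k\}$ and $\rho(t)=\int_0^t\psi$. The Huber regression model is
\begin{equation}\label{model}
y=w^T\gamma+\epsilon,\qquad \gamma=(\mu,\beta^T)^T,\qquad \E[\psi(\epsilon)\mid x]=0 .
\end{equation}
The true parameter is $\theta=(\gamma,\Sigma,\mu_x)$, which we regard as a vector by half-vectorizing $\Sigma$. For a weight function $\omega(x)\ge0$, put $H=\E[\omega(x)\psi'(\epsilon)ww^T]$ and
\begin{equation}\label{f}
f=(f_\gamma,f_\Sigma,f_x)=\big(H^{-1}w\,\omega(x)\psi(\epsilon),\ \tilde x\tilde x^T-\Sigma,\ \tilde x\big).
\end{equation}
This is the influence function of the weighted Huber estimator together with the sample moments. We write $f_\beta$ for the last $p$ entries of $f_\gamma$. The estimating equations of ZCZ correspond to $\omega\equiv1$.

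\subsection{The envelope as a polynomial constraint}

The envelope $\mathcal E$ is the smallest $\Sigma$-invariant subspace containing $\beta$. The EHR model consists of \eqref{model} and the restriction $\dim\mathcal E=u$. Let $\Gamma$ and $\Gamma_0$ be orthonormal bases of $\mathcal E$ and $\mathcal E^\perp$, and let $Q=\Gamma_0\Gamma_0^T$. Then $\beta=\Gamma\eta$ and $\Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T$ for some $\eta,\Omega,\Omega_0$.

The envelope is spanned by the vectors $\kappa_j=\Sigma^j\beta$, $j\ge0$. Hence $\dim\mathcal E=u$ if and only if $K=(\kappa_0,\dots,\kappa_{u-1})$ has rank $u$ and $\kappa_u=K\alpha$ for some $\alpha=(\alpha_0,\dots,\alpha_{u-1})^T$. The last equation reads
\[
\chi(\Sigma)\beta=0,\qquad\text{where}\quad \chi(t)=\sum_{j=0}^u\chi_jt^j=t^u-\sum_{j=0}^{u-1}\alpha_jt^j .
\]
Let $\Lambda$ be the derivative of $\theta\mapsto\chi(\Sigma)\beta$ with $\chi$ held fixed, and define $g$ and $G$ by
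\begin{equation}\label{g}
\Lambda\dot\theta=\chi(\Sigma)\dot\beta+\sum_{\substack{i,j\ge0\\ i+j\le u-1}}\chi_{i+j+1}\Sigma^i\dot\Sigma\kappa_j,\qquad g=Q\Lambda f,\qquad G=\E gg^T .
\end{equation}
A \emph{contrast} is a nonrandom functional $\ell^T\theta=v_1^T\gamma+\mathrm{tr}(A\Sigma)+v_2^T\mu_x$ in which $\|v_1\|$, $\|v_2\|$, $\|A\|$ and the rank of $A$ are bounded. For fixed $p$, every linear functional is a contrast. Regressing $\ell^Tf$ on $g$ gives
\begin{equation}\label{sigma}
\lambda=G^\dagger\E[g\,f^T\ell]\in\mathcal E^\perp,\qquad \varphi=\ell^Tf-\lambda^Tg,\qquad \sigma^2=\sigma^2(\omega)=\E\varphi^2 .
\end{equation}
The next proposition identifies $\sigma^2(1)$ with the asymptotic variance of the GMM estimator.

\begin{proposition}\label{same}
Let the law be fixed and satisfy the conditions of Theorem 2 of ZCZ, and take $\omega\equiv1$. Let $\Upsilon=\var(f)$, and let $\Psi_1$ be the Jacobian of the envelope parameterization given in that theorem. Then
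\[
\sigma^2(1)=\ell^T\Psi_1(\Psi_1^T\Upsilon^{-1}\Psi_1)^\dagger\Psi_1^T\ell\qquad\text{for every }\ell .
\]
\end{proposition}

\section{Estimation}

Formula \eqref{sigma} suggests correcting an unconstrained estimator by a linear function of an estimate of $\chi(\Sigma)\beta$. Powers of one sample covariance matrix are unsuitable for this purpose, since their bias can be of order $p/n$. We therefore take each factor from a different block of the data.

For a block of $m$ observations, put
\[
h=\sqrt{p/m},\qquad \rho_h(t)=\frac1{2h}\int_{-h}^h\rho(t+s)\,ds,\qquad \iota(x)=1\{\|x\|^2\le\sqrt{mp}\}.
\]
The \emph{Huber fit} on the block is a minimizer of the convex function
\begin{equation}\label{fit}
\gamma'\mapsto\PP\big[\iota(x)\,\omega(x)\,\rho_h(y-w^T\gamma')\big].
\end{equation}
Suppose first that $u$ is known. Divide the data into $u+3$ blocks of equal size $m$, discarding at most $u+2$ observations. Let $\PP_j$ be the average over block $j$, and let $S_j$ be the sample covariance matrix of $x$ in that block, with divisor $m$.

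\begin{enumerate}
\item On block 1, compute the Huber fit $\check\gamma$, the Hessian $\check H$ of \eqref{fit} at $\check\gamma$, $\check\mu_x=\PP_1x$ and $\check\Sigma=\PP_1[\iota xx^T]-\check\mu_x\check\mu_x^T$. Put
\[
\check\kappa_j=\check\Sigma^j\check\beta,\qquad \check K=(\check\kappa_0,\dots,\check\kappa_{u-1}),\qquad \check\alpha=\check K^\dagger\check\kappa_u,\qquad \check Q=I-\check K\check K^\dagger .
\]
Substitute these estimates in \eqref{f} and \eqref{g}, with $y-w^T\check\gamma$ in place of $\epsilon$, to obtain functions $\check f$ and $\check g$ of $(y,x)$.

\item On block 2, regress $\check f$ on $\check g$:
\[
\hat B=\PP_2[\check f\check g^T]\,(\PP_2\check g\check g^T)^\dagger,\qquad \hat\sigma_0^2=\PP_2\{\ell^T(\check f-\hat B\check g)\}^2 .
\]

\item On block 3, compute the Huber fit $\tilde\gamma$ and set $\tilde\theta=(\tilde\gamma,S_3,\PP_3x)$. Put $\hat\kappa_0=\tilde\beta$, $\hat\kappa_j=S_{3+j}\hat\kappa_{j-1}$ for $1\le j\le u$, and $\hat K=(\hat\kappa_0,\dots,\hat\kappa_{u-1})$.

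\item Set $\hat\alpha=(\check K^T\hat K)^{-1}\check K^T\hat\kappa_u$ and $\hat\theta_0=\tilde\theta-\hat B(\hat\kappa_u-\hat K\hat\alpha)$.
\end{enumerate}

The estimators $\hat\theta$ and $\hat\sigma^2$ are the averages of $\hat\theta_0$ and $\hat\sigma_0^2$ over the $u+3$ cyclic relabelings of the blocks. An inverse that does not exist is read as a Moore--Penrose inverse. Apart from the Huber fits, the computation takes $O(np^2)$ operations. Like other one-step estimators, $\hat\theta$ need not satisfy the constraint exactly.

When $u$ is unknown, first compute the vectors $\check\kappa_j$ of Step 1 from the whole sample, with $m=n$, and then use
\[
\hat u=\min\big\{j\ge1:\ \text{the Gram matrix of }\check\kappa_0,\dots,\check\kappa_j\text{ has an eigenvalue at most }\sqrt{p/n}\big\}.
\]

\section{Asymptotic Theory}

Let $d=\big||\epsilon|-k\big|$ be the distance from the error to the corners of $\psi$. We use the following conditions.

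\begin{itemize}
\item[(i)] The EHR model holds with $u\ge1$ not depending on $n$, $\|\beta\|\le C$ and $s_{\min}(K)\ge c$.
\item[(ii)] $w\in\mathcal U_4$, and $\lim_{t\downarrow0}\limsup_n\Pr(d\le t)=0$.
\item[(iii)] The weight function is nonrandom, $0\le\omega\le C$, and $H\succeq cI$.
\item[(iv)] $\var(\tilde x^T\Gamma_0A\Gamma^T\tilde x)\ge c\|A\|_F^2$ for all $A\in\R^{(p-u)\times u}$.
\end{itemize}

For a fixed law and $\omega\equiv1$, all four follow from the assumptions of ZCZ, namely finite fourth moments, a continuous error law, and nonsingularity of the Jacobian and the covariance of the moment equations. Their compactness assumption is not needed. When $p$ grows, (ii) and (iii) keep $\|\mu_x\|$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ bounded. Condition (iv) then holds, for example, if $\Gamma^Tx$ and $\Gamma_0^Tx$ are independent. The matrices $\Omega$ and $\Omega_0$ may share eigenvalues.

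\begin{theorem}\label{main}
Assume (i)--(iv) and one of the following:
\begin{itemize}
\item[(a)] $p=o(n)$, and the law of $\epsilon$ given $x$ is symmetric about zero;
\item[(b)] $p^2=o(n)$, and $\Pr(d\le t\mid x)\le Ct$ for all $t>0$;
\item[(c)] $p$ is bounded.
\end{itemize}
Then $\Pr(\hat u=u)\to1$, and for every contrast
\begin{equation}\label{expansion}
\sqrt n\,\ell^T(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\varphi(y_i,x_i)+o_p(1),\qquad \hat\sigma^2=\sigma^2+o_p(1).
\end{equation}
If $\sigma\ge c$, then $\sqrt n\,\ell^T(\hat\theta-\theta)/\hat\sigma\overset d\to N(0,1)$.
\end{theorem}

By Proposition \ref{same} and the Cram\'er--Wold device, case (c) with $\omega\equiv1$ gives the joint limit law of ZCZ for all of $\theta$.

\begin{remark}\label{slope}\rm
Put $V=\var(f_\beta)$, $D=\chi(\Sigma)$ and $W=\var(g-Df_\beta)$. Since $D$ vanishes on $\mathcal E$, we have $QD=D$. Thus $g-Df_\beta$ is a function of $x$ and is uncorrelated with $f_\beta$. For the contrast $v^T\beta$ it follows that
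\begin{equation}\label{closed}
\sigma^2=v^T\big\{V-VD(DVD+W)^\dagger DV\big\}v .
\end{equation}
The subtracted term is the gain from the envelope. The proof of Lemma \ref{lG} gives $W\succeq cQ$, and $\sigma^2=(v-D\lambda)^TV(v-D\lambda)+\lambda^TW\lambda$. Hence $\sigma$ is bounded away from zero over unit vectors $v$ whenever $V\succeq cI$.
\end{remark}

We turn to the choice of weight. For $\tau>0$, define
\[
a(x)=\E[\psi'(\epsilon)\mid x],\qquad \varsigma(x)=\E[\psi^2(\epsilon)\mid x],\qquad \omega_\tau=\frac{a}{\max(\varsigma,\tau)} .
\]
If $\varsigma\ge\tau$, then $\omega_\tau$ equals $\omega^*=a/\varsigma$.

\begin{corollary}\label{weights}
Assume the conditions of Theorem \ref{main} for some weight $\omega$, and fix $\tau>0$.
\begin{enumerate}
\item The conditions also hold for $\omega_\tau$. If $\varsigma\ge\tau$, then $\sigma^2(\omega^*)\le\sigma^2(\omega)$. In general, $\sigma^2(\omega_\tau)\le\sigma^2(\omega)+C\tau$, with $C$ not depending on $\tau$.
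\item Let $\hat\omega$ be computed from $n_0=o(n)$ observations that are then set aside. If $0\le\hat\omega\le C$ and $\int(\hat\omega-\omega_\tau)^2dP_n=o_p(1)$, then the estimator with weight $\hat\omega$ satisfies the conclusions of Theorem \ref{main} for $\omega_\tau$.
\item If the law is fixed, a nearest neighbor rule provides such an $\hat\omega$ with no further assumption.
\end{enumerate}
\end{corollary}

For growing $p$, consistency of $\hat\omega$ is an assumption, although no rate is required. When $\epsilon$ is independent of $x$, the weight $\omega^*$ is constant and $\omega\equiv1$ is already optimal.

\begin{remark}\rm
The gain over GMM is unbounded. Let $x$ be centered normal. Given $x$, let $\epsilon$ be $N(0,1)$ if $x_1>0$ and $N(0,s^2)$ otherwise, and let $s\downarrow0$. The weight $1\{x_1\le0\}$ gives $\|V\|=O(s^2)$, so $\sigma^2(\omega^*)=O(s^2)$ for each coefficient of $\beta$. The weight $\omega\equiv1$ gives $V\succeq cI$, so $\sigma^2(1)$ stays bounded away from zero by Remark \ref{slope}.
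\end{remark}

The next theorem shows that $\sigma^2(\omega^*)$ is the semiparametric efficiency bound, for fixed or growing $p$.

\begin{theorem}\label{bound}
Assume that $\varsigma\ge\tau$ for a constant $\tau>0$, that (i)--(iv) hold with $\omega=\omega^*$, and that $\sigma=\sigma(\omega^*)\ge c$. There are laws $P_{n,s}$, $s\in\R$, in the EHR model of dimension $u$, with parameters $\theta_{n,s}$, such that $P_{n,0}=P_n$, each $P_{n,s}^{\otimes n}$ is contiguous to $P_n^{\otimes n}$, and every sequence of estimators $T_n$ satisfies
\[
\sup_{F\subset\R\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{s\in F}\ \frac{n\,\E_{n,s}(T_n-\ell^T\theta_{n,s})^2}{\sigma^2}\ \ge\ 1 .
\]
If $P_n$ also satisfies (a), (b) or (c), then $\sqrt n\,\ell^T(\hat\theta-\theta_{n,s})/\sigma\overset d\to N(0,1)$ under $P_{n,s}$ for every $s$. Here $\hat\theta$ may use $\omega^*$ or an estimate of it as in Corollary \ref{weights}.
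\end{theorem}

The bound refers to model \eqref{model}, in which symmetry of the errors is not known in advance, and the laws $P_{n,s}$ need not have symmetric errors.

Finally, the dimension condition in case (a) cannot be relaxed, even within a parametric family. For a unit vector $\beta\in\R^p$, let $P_\beta$ be the law under which
\[
x\sim N\big(0,(I+\beta\beta^T)^{-1}\big),\qquad y=x^T\beta+\epsilon,
\]
and $\epsilon$ is independent of $x$ with density proportional to $e^{-\rho}$. These laws have symmetric errors and satisfy (i)--(iv) uniformly, with $u=1$ and $\omega\equiv1$. Let $\sigma_\beta^2$ be the variance \eqref{sigma} for the first coordinate $\beta_1$.

\begin{theorem}\label{sharp}
There exist estimators $T_n$ such that $\sqrt n(T_n-\beta_1)/\sigma_\beta\overset d\to N(0,1)$ under $P_\beta$, for every sequence of unit vectors $\beta\in\R^p$, if and only if $p=o(n)$.
\end{theorem}

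\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We repeatedly use the following principle. An $o_p$ or $O_p$ statement that holds for every bounded nonrandom sequence of vectors $v$ holds uniformly over bounded $v$, as one sees by choosing a nearly worst $v$ for each $n$. By conditioning, it then holds for random $v$ with $\|v\|=O_p(1)$ that are independent of the observations involved. In the same way, a consistent estimate computed from independent data may be treated as a nonrandom sequence whose error tends to zero.

Conditions (i)--(iii) bound $\|\mu_x\|$, $\|\Sigma\|$, $\|H^{-1}\|$ and $\|\alpha\|=\|K^\dagger\kappa_u\|$. They also give $\E ww^T\succeq cI$ and $\E\|w\|^4\le Cp^2$.

\begin{lemma}\label{lG}
Under (i)--(iv), $(\ell^Tf,g)\in\mathcal U_2$ and $cQ\preceq G\preceq CQ$. Consequently $\|\lambda\|\le C$ and $\varphi\in\mathcal U_2$.
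\end{lemma}

\begin{proof}
A linear combination of $(\ell^Tf,g)$ with a unit coefficient vector is a sum of boundedly many terms. Each is a bounded factor times a product of two linear forms in $w$ with bounded coefficient vectors. So (ii) gives the first claim and the upper bound on $G$.

For the lower bound, take $v\in\mathcal E^\perp$ and put $b_i=\sum_{j=0}^{u-1-i}\chi_{i+j+1}\kappa_j$. Since $v^T\Sigma^{i+1}\kappa_j=0$,
\[
v^Tg=v^T\chi(\Sigma)f_\beta+\tilde x^TM\tilde x,\qquad M=(\Sigma^{u-1}v,\dots,v)(b_{u-1},\dots,b_0)^T .
\]
The two terms are uncorrelated by \eqref{model}. The matrix $(b_{u-1},\dots,b_0)$ is $K$ times a unit triangular $u\times u$ matrix with bounded entries, so $\|M\|_F\ge c\|v\|$. Also $M=\Gamma_0A\Gamma^T$ for some $A$. Condition (iv) now gives $\var(\tilde x^TM\tilde x)\ge c\|v\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{same}]
By the expression for $\Psi_1$ in Theorem 2 of ZCZ, its column space is
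\[
\mathcal T=\{\dot\theta:\ \Gamma_0^T\dot\beta=A\eta\ \text{ and }\ \Gamma_0^T\dot\Sigma\Gamma=A\Omega-\Omega_0A\ \text{ for some }A\in\R^{(p-u)\times u}\}.
\]
Here $A=\Gamma_0^T\dot\Gamma$, and the remaining blocks of $\dot\theta$ are free. If $A\eta=0$ and $A\Omega=\Omega_0A$, then $A\Omega^j\eta=0$ for all $j$. These vectors $\Omega^j\eta$ span $\R^u$, so $A=0$. Hence $\mathcal T$ has codimension $(p-u)(u+1)-(p-u)u=p-u$. For $\dot\theta\in\mathcal T$ the sum in \eqref{g} telescopes, giving
\[
\Gamma_0^T\Lambda\dot\theta=\chi(\Omega_0)A\eta+\{A\chi(\Omega)-\chi(\Omega_0)A\}\eta=A\chi(\Omega)\eta=0 .
\]
Let $N^T$ be the matrix of $Q\Lambda$. Since $G=N^T\Upsilon N$, Lemma \ref{lG} shows that $N$ has rank $p-u$, and therefore $\mathcal T=\ker N^T$. The column spaces of $\Upsilon^{-1/2}\Psi_1$ and $\Upsilon^{1/2}N$ are thus orthogonal complements. Their projections sum to the identity, which gives
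\[
\Psi_1(\Psi_1^T\Upsilon^{-1}\Psi_1)^\dagger\Psi_1^T=\Upsilon-\Upsilon NG^\dagger N^T\Upsilon .
\]
The quadratic form of the right side at $\ell$ is $\sigma^2(1)$.
\end{proof}

The proof of Theorem \ref{main} rests on Lemmas \ref{lmat}--\ref{lreg}. Lemmas \ref{lhess}--\ref{lreg} assume the conditions of that theorem. We use the following case of Theorem 1 of Tikhomirov (2018). Let $z_1,\dots,z_m$ be independent copies of a centered vector $z\in\R^q$ with covariance $M$, where $m\ge2q$, and suppose that $\E(v^Tz)^4\le B(v^TMv)^2$ for all $v$. Then, with probability at least $1-1/q$,
\begin{equation}\label{tik}
\frac{\|\PP zz^T-M\|}{\|M\|}\le C\Big\{\frac1m\max_i z_i^TM^{-1}z_i+\sqrt{\frac{Bq}{m}}\,\log^4\frac mq\Big\},
\end{equation}
where $C$ is an absolute constant.

\begin{lemma}\label{lmat}
Let $\PP$ average $m$ independent copies of $z\in\R^q$, where $q=o(m)$ and $z\in\mathcal U_2$.
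\begin{enumerate}
\item For fixed $T$, $\sup_{\|v\|\le1}|(\PP-\E)\min\{(v^Tz)^2,T\}|=o_p(1)$.
\item $\PP zz^T\succeq\E zz^T-o_p(1)I$, and $(\PP-\E)(v^Tz)^2=o_p(1)$ for bounded nonrandom $v$.
\item If $\sup_{\|v\|\le1}\E(v^Tz)^4\le C$, $\E zz^T\succeq cI$, and $\|z\|^2$ is bounded by a nonrandom $o(m)$, then $\|\PP zz^T-\E zz^T\|=o_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $t\mapsto\min(t^2,T)$ is $2\sqrt T$-Lipschitz and vanishes at zero. By the symmetrization and contraction inequalities (Ledoux and Talagrand, 1991), the supremum in part 1 has mean at most $C(T\,\E\|z\|^2/m)^{1/2}\le C(Tq/m)^{1/2}$. Part 2 follows on letting $T\to\infty$, because $((v^Tz)^2-T)_+$ is nonnegative and has uniformly small mean. In part 3, if $q\le m^{1/4}$, use $\E\|\PP zz^T-\E zz^T\|_F^2\le Cq^2/m$. Otherwise multiply $z$ by an independent random sign and apply \eqref{tik}.
\end{proof}

Consider now one block. Write $\psi_h=\rho_h'$, $\iota_i=\iota(x_i)$, $\omega_i=\iota_i\omega(x_i)$, and
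\[
L(\delta)=\frac1m\sum_{i=1}^m\omega_i\rho_h(\epsilon_i-w_i^T\delta),\qquad \hat M=\PP[\iota ww^T],\qquad \hat H_0=\PP[\iota\omega\psi'(\epsilon)ww^T].
\]
Let $L_i$ be $L$ with its $i$th term deleted. The function $\psi_h$ is odd, $1$-Lipschitz and bounded by $k$. It satisfies $|\psi_h-\psi|\le h$, and $\psi_h'$ is $h^{-1}$-Lipschitz. Markov's inequality gives $\Pr(\iota=0)\le Ch^2$. By the Cauchy--Schwarz inequality and the definition of $\iota$,
\begin{equation}\label{trunc}
\|\E(1-\iota)ww^T\|\le Ch,\qquad \iota\|w\|^2\le2mh .
\end{equation}

\begin{lemma}\label{lhess}
There are numbers $\varrho_n\to0$ and events $\mathcal A$, determined by $(x_i,|\epsilon_i|)_{i\le m}$ and of probability tending to one, on which
\[
\|\hat M-\E ww^T\|\le\varrho_n,\qquad \|\nabla^2L(\delta)-H\|\le\varrho_n,\qquad \|\nabla^2L_i(\delta)-H\|\le\varrho_n
\]
for all $i$ and all $\|\delta\|\le h^{1/3}$.
\end{lemma}

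\begin{proof}
Part 3 of Lemma \ref{lmat} and \eqref{trunc} give $\|\hat M-\E ww^T\|=o_p(1)$ and $\|\hat H_0-H\|=o_p(1)$. Combining the first of these with part 1 of that lemma, we obtain, for fixed $T$,
\[
\sup_{\|v\|\le1}\PP\big[\iota\,((v^Tw)^2-T)_+\big]\le C/T+o_p(1).
\]
We have $\psi_h'(\epsilon-w^T\delta)=\psi'(\epsilon)$ unless $d\le h+|w^T\delta|$. So $\|\nabla^2L(\delta)-\hat H_0\|\le C\,\Xi$ on the ball, where
\[
\Xi=\sup_{\|\delta\|\le h^{1/3}}\big\|\PP[\iota\,1\{d\le h+|w^T\delta|\}ww^T]\big\| .
\]
Fix $t>0$. Once $h\le t$, the indicator is at most $1\{d\le2t\}+(w^T\delta)^2/t^2$. Hence
\[
\Xi\le T\big(\PP1\{d\le2t\}+h^{2/3}\|\hat M\|/t^2\big)+C/T+o_p(1).
\]
Let $n\to\infty$, then $t\downarrow0$, and then $T\to\infty$. By (ii), $\Xi=o_p(1)$. The quantities $\hat M$, $\hat H_0$ and $\Xi$ depend only on $(x_i,|\epsilon_i|)_{i\le m}$. Finally, by \eqref{trunc}, deleting one term changes the Hessian by at most $Ch$ in norm.
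\end{proof}

\begin{lemma}\label{lhuber}
The Huber fit satisfies $\|\tilde\gamma-\gamma\|=O_p(h)$ and, for bounded nonrandom $v$,
\[
v^T(\tilde\gamma-\gamma)=v^T\PP f_\gamma+o_p(m^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $\hat\delta$ and $\hat\delta_i$ be the minimizers of $L$ and $L_i$, each set to zero when the minimizer is not unique. On $\mathcal A$, the convex function $L$ is strongly convex on the ball of radius $h^{1/3}$. Thus, if $\|\nabla L(0)\|\le ch^{1/3}$ for a small enough $c$, its minimizer is unique and $\|\hat\delta\|\le C\|\nabla L(0)\|$. The same holds for $L_i$. By \eqref{model} and $|\psi_h-\psi|\le h$, the mean of $\nabla L(0)$ has norm at most $Ch$. The trace of its covariance is at most $Ch^2$. Hence $\hat\delta=\tilde\gamma-\gamma$ with probability tending to one, and $\|\hat\delta\|=O_p(h)$.

Put $b=H^{-1}v$ and
\[
R=v^T\hat\delta-\frac1m\sum_{i=1}^m\omega_i\,b^Tw_i\,\psi(\epsilon_i).
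\]
The average in $R$ differs from $v^T\PP f_\gamma$ by a centered variable of variance at most $Ch/m$, by \eqref{trunc}. It remains to prove that $\sqrt mR=o_p(1)$.

\smallskip
\emph{Cases (b) and (c).} Since $\psi$ is linear within distance $d$ of $\epsilon$,
\[
|\psi_h(\epsilon-s)-\psi(\epsilon)+\psi'(\epsilon)s|\le(|s|+h-d)_+ .
\]
Fix $N$. When $\nabla L(\hat\delta)=0$ and $\|\hat\delta\|\le Nh$, it follows that
\[
|R|\le Nh\|(\hat H_0-H)b\|+CZ,\qquad Z=\sup_{\|\delta\|\le Nh}\PP\big[|b^Tw|\,(|w^T\delta|+h-d)_+\big].
\]
The first term is $O_p(h^2)$, by \eqref{trunc} and $\E[(b^Tw)^2\|w\|^2]\le Cp$. In both cases $h^2=o(m^{-1/2})$.

In case (b), $\E[(s-d)_+\mid x]\le Cs^2$, so each function averaged in $Z$ has mean $O(h^2)$. After subtracting its value at $\delta=0$, it is a $1$-Lipschitz function of $|b^Tw|\,w^T\delta$ that vanishes at zero. Symmetrization and contraction give
\[
\E Z\le O(h^2)+CNh\big\{\E[(b^Tw)^2\|w\|^2]/m\big\}^{1/2}=O(h^2).
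\]
In case (c), $h=O(m^{-1/2})$, and (ii) gives
\[
\E Z\le C(N+1)h\,\E\big[\|w\|^21\{d\le(N+1)h\|w\|\}\big]=o(h).
\]
Since $N$ is arbitrary, both cases are proved.

\smallskip
\emph{Case (a).} Let $\mathcal G$ be generated by $(x_i,|\epsilon_i|)_{i\le m}$. Given $\mathcal G$, the signs of the errors may be taken independent and uniform. Let $\mathcal B=\mathcal A\cap\{\|\nabla L(0)\|\le h^{1/2}\}$. On $\mathcal A$, the projection of $\nabla L(0)$ on any unit vector is a sum of these signs whose squared coefficients total at most $C/m$. Hoeffding's inequality and a $1/2$-net of the sphere give
\begin{equation}\label{bad}
\Pr(\mathcal A\setminus\mathcal B)\le2\cdot5^{p+1}e^{-c\sqrt{mp}}=o(1/m).
\end{equation}
By \eqref{trunc}, $\|\nabla L_i(0)\|\le Ch^{1/2}$ on $\mathcal B$. So on $\mathcal B$ all the minimizers $\hat\delta,\hat\delta_i$ are unique and have norm at most $Ch^{1/2}$. Define
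\[
H_i=\nabla^2L_i(\hat\delta_i),\qquad t_i=\omega_i\psi_h(\epsilon_i-w_i^T\hat\delta),\qquad \Delta_i=\frac1mH_i^{-1}w_i,\qquad \delta_i'=\hat\delta_i+t_i\Delta_i .
\]
Then $|t_i|\le C\iota_i$. On $\mathcal B$ we also have $\|\delta_i'\|\le Ch^{1/2}$ and $\nabla L_i(\hat\delta)=t_iw_i/m$. A Taylor expansion at $\hat\delta_i$ gives
\[
\nabla L_i(\delta_i')=\frac{t_iw_i}m+\frac1m\sum_{j\ne i}\iota_jw_je_{ij},\qquad |e_{ij}|\le Ch^{-1}(w_j^T\Delta_i)^2 .
\]
The last average has squared norm at most $\|\hat M\|\,m^{-1}\sum_{j\ne i}e_{ij}^2$. Strong convexity of $L_i$ on the ball therefore yields
\[
\|\hat\delta-\delta_i'\|^2\le\frac{C}{mh^2}\sum_{j\ne i}(w_j^T\Delta_i)^4\qquad\text{on }\mathcal B .
\]
The event $\mathcal A_i=\{\|H_i-H\|\le\varrho_n\}$ contains $\mathcal B$ and does not involve observation $i$. Integrating first over $w_i$, we get $\E[(w_j^T\Delta_i)^41_{\mathcal A_i}]\le Cm^{-4}\E\|w_j\|^4\le Cp^2/m^4$. Hence
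\begin{equation}\label{loo}
m^2\,\E\big[\|\hat\delta-\delta_i'\|^21_{\mathcal B}\big]\le Ch^2 .
\end{equation}

Let $R_i=v^T\hat\delta_i-m^{-1}\sum_{j\ne i}\omega_jb^Tw_j\psi(\epsilon_j)$ and $\zeta_i=t_i-\omega_i\psi(\epsilon_i)$. On $\mathcal B$,
\[
m(R-R_i)=m\,v^T(\hat\delta-\delta_i')+t_i(H_i^{-1}v-b)^Tw_i+\zeta_i\,b^Tw_i .
\]
The first term is controlled by \eqref{loo}. The second has second moment at most $C\varrho_n^2$ on $\mathcal A_i$, because $|t_i|\le C$ and $w_i$ is independent of $H_i$. For the third, $|\zeta_i|\le C\min\{1,h+\iota_i|w_i^T\hat\delta|\}$, so that
\[
\frac1m\sum_i\zeta_i^4\le C\big(h^2+\|\hat M\|\|\hat\delta\|^2\big)\le Ch\qquad\text{on }\mathcal B .
\]
With the Cauchy--Schwarz inequality and $\E(b^Tw)^4\le C$, these bounds give
\begin{equation}\label{es}
\sum_{i=1}^m\E\big[m(R-R_i)^21_{\mathcal B}\big]\le C(h^2+\varrho_n^2+h^{1/2})\to0 .
\end{equation}
Let $F$ and $F_i$ be $\sqrt mR$ and $\sqrt mR_i$ clipped to $[-1,1]$. Reversing all the signs changes $F$ to $-F$, so $\E[F\mid\mathcal G]=0$. Since $F_i$ does not involve the $i$th sign, the Efron--Stein inequality gives $\E[F^2\mid\mathcal G]\le\sum_i\E[(F-F_i)^2\mid\mathcal G]$. Because $\mathcal A\in\mathcal G$,
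\[
\E[F^21_{\mathcal A}]\le\sum_{i=1}^m\E\big[m(R-R_i)^21_{\mathcal B}\big]+4m\Pr(\mathcal A\setminus\mathcal B)\to0
\]
by \eqref{bad} and \eqref{es}. Thus $\sqrt mR=o_p(1)$.
\end{proof}

\begin{lemma}\label{lpilot}
The estimates $\check\gamma$, $\check\mu_x$ and $\check\kappa_0,\dots,\check\kappa_u$ have errors of norm $O_p(h)$. The estimates $\check H$, $\check\Sigma$, $\check\alpha$ and $\check Q$ have errors of norm $o_p(1)$.
\end{lemma}

\begin{proof}
We have $\E\|\check\mu_x-\mu_x\|^2\le Ch^2$. Lemmas \ref{lhess} and \ref{lhuber} then cover $\check\gamma$, $\check H$ and $\check\Sigma$. A variance calculation and \eqref{trunc} give $\|(\check\Sigma-\Sigma)v\|=O_p(h)$ for bounded nonrandom $v$. The claim for $\check\kappa_j$ follows by induction from
\[
\check\kappa_j-\kappa_j=\check\Sigma(\check\kappa_{j-1}-\kappa_{j-1})+(\check\Sigma-\Sigma)\kappa_{j-1}.
\]
The claims for $\check\alpha$ and $\check Q$ follow because $s_{\min}(K)\ge c$.
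\end{proof}

\begin{lemma}\label{lreg}
Let $\hat\lambda=\hat B^T\ell$. Then $\|\hat\lambda-\lambda\|=o_p(1)$ and $\hat\sigma_0^2=\sigma^2+o_p(1)$.
\end{lemma}

\begin{proof}
Treat the estimates from block 1 as nonrandom, with errors tending to zero. Put $z=(\ell^Tf,g)$ and $\check z=(\ell^T\check f,\check g)$, and expand $v^Tz$ into products as in Lemma \ref{lG}. Passing to $v^T\check z$ changes each coefficient vector by $o(1)$, uniformly in $\|v\|\le1$. It changes $\psi(\epsilon)$ by at most $|w^T(\check\gamma-\gamma)|$, which tends to zero in $L^4$. Hence $\sup_{\|v\|\le1}\E\{v^T(\check z-z)\}^2\to0$. It follows that $\check z\in\mathcal U_2$ and $\|\E\check z\check z^T-\E zz^T\|\to0$.

Let $\hat J(l)=\PP_2(\ell^T\check f-l^T\check g)^2$. Part 2 of Lemma \ref{lmat} gives $\hat J(\lambda)=\sigma^2+o_p(1)$ and, simultaneously for all $l\in\R^p$,
\[
\hat J(l)\ge\sigma^2+(l-\lambda)^TG(l-\lambda)-o_p(1)(1+\|l\|^2).
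\]
Since $\hat\lambda$ minimizes $\hat J$, Lemma \ref{lG} yields $\|Q\hat\lambda-\lambda\|^2\le o_p(1)(1+\|\hat\lambda\|^2)$. Also $\hat\lambda=\check Q\hat\lambda$, so $\|(I-Q)\hat\lambda\|\le\|\check Q-Q\|\|\hat\lambda\|$. Therefore $\|\hat\lambda-\lambda\|^2\le o_p(1)(1+\|\hat\lambda\|^2)$, which proves the first claim because $\|\lambda\|\le C$. The second follows from the two bounds on $\hat J$, since $\hat\sigma_0^2=\hat J(\hat\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Lemma \ref{lpilot} with $m=n$. The smallest eigenvalue of the Gram matrix of $\check\kappa_0,\dots,\check\kappa_j$ is at least $c-o_p(1)$ for $j<u$, and it is $O_p(p/n)$ for $j=u$. Thus $\Pr(\hat u=u)\to1$, and it suffices to study the estimator with known $u$.

For any block, $S-\Sigma=\PP f_\Sigma-(\PP\tilde x)(\PP\tilde x)^T$. For bounded nonrandom $v$ and $v'$, second moment calculations give
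\[
\|(S-\Sigma)v\|=O_p(h),\qquad v^T(S-\Sigma)v'=v^T(\PP f_\Sigma)v'+O_p(m^{-1})=O_p(m^{-1/2}).
\]
Together with Lemma \ref{lhuber}, this shows that $\ell^T(\tilde\theta-\theta)=\ell^T\PP_3f+o_p(m^{-1/2})$. Next,
\[
\hat\kappa_j-\kappa_j=\Sigma(\hat\kappa_{j-1}-\kappa_{j-1})+(S_{3+j}-\Sigma)\kappa_{j-1}+(S_{3+j}-\Sigma)(\hat\kappa_{j-1}-\kappa_{j-1}),
\]
and $S_{3+j}$ is independent of $\hat\kappa_{j-1}$. By induction from Lemma \ref{lhuber}, $\|\hat\kappa_j-\kappa_j\|=O_p(h)$, and the inner product of the last term with $v$ is $O_p(hm^{-1/2})$. A second induction gives
\[
v^T(\hat\kappa_j-\kappa_j)=v^T\Sigma^j\PP_3f_\beta+\sum_{i=0}^{j-1}v^T\Sigma^{j-1-i}(\PP_{4+i}f_\Sigma)\kappa_i+o_p(m^{-1/2}).
\]
Let $r=\hat\kappa_u-\hat K\alpha=\sum_{j=0}^u\chi_j(\hat\kappa_j-\kappa_j)$. Then
\begin{equation}\label{resid}
v^Tr=v^T\Big\{\chi(\Sigma)\PP_3f_\beta+\sum_{i+j\le u-1}\chi_{i+j+1}\Sigma^i(\PP_{4+j}f_\Sigma)\kappa_j\Big\}+o_p(m^{-1/2})=O_p(m^{-1/2}).
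\end{equation}
Both $\check K$ and $\hat\lambda$ are independent of $r$, and $\check K^T\hat K=K^TK+o_p(1)$. So \eqref{resid} and Lemma \ref{lreg} give
\[
\hat\alpha-\alpha=(\check K^T\hat K)^{-1}\check K^Tr=O_p(m^{-1/2}),\qquad (\hat\lambda-\lambda)^Tr=o_p(m^{-1/2}).
\]
Moreover $\hat\lambda^T\hat K=\lambda^TK+o_p(1)=o_p(1)$, because $\lambda\in\mathcal E^\perp$. Consequently,
\[
\ell^T(\hat\theta_0-\theta)=\ell^T(\tilde\theta-\theta)-\hat\lambda^Tr+\hat\lambda^T\hat K(\hat\alpha-\alpha)=\ell^T\PP_3f-\lambda^Tr+o_p(m^{-1/2}).
\]
Insert \eqref{resid} with $v=\lambda$ and average over the cyclic relabelings. Each block average becomes the average over all retained observations, so the leading term becomes the average of $\ell^Tf-\lambda^T\Lambda f=\varphi$. The discarded observations are negligible. With Lemma \ref{lreg}, this proves \eqref{expansion}. If $\sigma\ge c$, then $\varphi\in\mathcal U_2$ gives Lindeberg's condition and the normal limit.
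\end{proof}

\begin{proof}[Proof of Corollary \ref{weights}]
\emph{Part 1.} Put $\varsigma_\tau=\max(\varsigma,\tau)$. We have $\omega_\tau\le1/\tau$, and the corresponding matrix $H$ is $H_\tau=\E[a^2ww^T/\varsigma_\tau]$. For unit $v$, condition (iii) for $\omega$ gives $\E[a(v^Tw)^2]\ge c$, so $\E[a^2(v^Tw)^2]$ is bounded below by the Cauchy--Schwarz inequality. Since $\varsigma_\tau\le\max(k^2,\tau)$, condition (iii) holds for $\omega_\tau$. Write $V_\gamma(\omega)=\var(f_\gamma)$. The matrix Cauchy--Schwarz inequality gives the middle step in
\[
V_\gamma(\omega_\tau)\preceq H_\tau^{-1}\preceq H^{-1}\E[\omega^2\varsigma_\tau ww^T]H^{-1}\preceq V_\gamma(\omega)+C\tau I .
\]
The term $C\tau I$ can be dropped if $\varsigma\ge\tau$. The component $f_\gamma$ is uncorrelated with $(f_\Sigma,f_x)$, and neither $(f_\Sigma,f_x)$ nor $Q\Lambda$ depends on the weight. Evaluating $\sigma^2(\omega_\tau)=\min_l\var(\ell^Tf-l^TQ\Lambda f)$ at the bounded minimizer for $\omega$ proves both inequalities.

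\emph{Part 2.} Treat $\hat\omega$ as nonrandom. The weights are bounded, so $\hat\omega-\omega_\tau\to0$ in $L^4$. Hence the two matrices $H$ differ by $o(1)$ in norm, and Theorem \ref{main} applies to $\hat\omega$. The two versions of $v^Tf_\gamma$ differ by $o(1)$ in $L^2$, uniformly over $\|v\|\le1$. By Lemma \ref{lG}, both versions of $G$ are boundedly invertible on $\mathcal E^\perp$. So the two versions of $\lambda$ differ by $o(1)$, and those of $\varphi$ differ by $o(1)$ in $L^2$. Both versions of $\varphi$ are centered, so \eqref{expansion} is unaffected. It is also unaffected by omitting $o(n)$ observations.

\emph{Part 3.} Let $n_0\to\infty$ and split the reserved observations into halves. On the first half compute the Huber fit $\bar\gamma$ with unit weight, which is consistent by Lemma \ref{lhuber}. On the second, regress $\psi'(y-w^T\bar\gamma)$ and $\psi^2(y-w^T\bar\gamma)$ on $x$ by averaging over $\lceil\sqrt{n_0}\rceil$ nearest neighbors, with tied points sharing their weight. Call the results $\hat a$ and $\hat\varsigma$.

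Stone (1977) proved that, for every law of $x$, these nearest neighbor weights $W_i(x)$ give $L^1$-consistent regression estimates for bounded responses. He also proved that $\E\sum_iW_i(x)F(x_i)\le C_p\,\E F(x)$ for all measurable $F\ge0$. By (ii), replacing $\bar\gamma$ by $\gamma$ changes each response by $o(1)$ in $L^1$. Applying Stone's inequality conditionally on $\bar\gamma$ shows that it changes the estimates by $o(1)$ in $L^1$ as well. So $\hat a$ and $\hat\varsigma$ are consistent, and $\hat\omega=\hat a/\max(\hat\varsigma,\tau)$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bound}]
Fix $s\ne0$ and put $t=s/(\sigma\sqrt n)$. For large $n$ we construct a law that lies exactly in the model and has approximate score $\varphi$. For the remaining $n$, take $P_{n,s}=P_n$.

For $\xi$ in the closed unit ball of $\mathcal E^\perp$, write
\[
\varphi_\xi=\varphi+\xi^Tg=\omega^*(x)\psi(\epsilon)\,e_\xi^Tw+\pi_\xi(x).
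\]
Here $e_\xi$ and $\pi_\xi$ are affine in $\xi$, $\|e_\xi\|\le C$, $\E\pi_\xi=0$, and $\pi_\xi\in\mathcal U_2$ uniformly in $\xi$. Since $\E[(\omega^*)^2\varsigma ww^T]=H$,
\[
\dot\theta_\xi:=\E[f\varphi_\xi]=\big(e_\xi,\ \E[\pi_\xi\tilde x\tilde x^T],\ \E[\pi_\xi\tilde x]\big).
\]
From $\E[g\varphi]=0$ we obtain
\begin{equation}\label{tangent}
Q\Lambda\dot\theta_\xi=G\xi,\qquad \ell^T\dot\theta_\xi=\sigma^2+O(\|\xi\|).
\end{equation}

\emph{The law of $x$.} Clip $\pi_\xi$ at $\pm n^{1/4}$, center it, and call the result $\bar\pi_\xi$. Then $\sup_\xi\E(\bar\pi_\xi-\pi_\xi)^2\to0$. Give $x$ the density $1+t\bar\pi_\xi$ with respect to its original law. Let $\theta_t$ consist of $\gamma_t=\gamma+te_\xi$ and the new covariance and mean of $x$. Uniformly in $\xi$, we have $\theta_t=\theta+t\dot\theta_\xi+o(t)$, with the operator norm on the covariance component.

Let $K_t=(\beta_t,\dots,\Sigma_t^{u-1}\beta_t)$, so that $K_t=K+O(t)$, and define
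\[
\alpha_t=(K^TK_t)^{-1}K^T\Sigma_t^u\beta_t,\qquad \Phi(\xi)=\Sigma_t^u\beta_t-K_t\alpha_t .
\]
The map $\Phi$ is continuous and takes values in $\mathcal E^\perp$. Since $\alpha_t-\alpha=O(t)$ and $QK_t=O(t)$, equation \eqref{tangent} gives
\[
\Phi(\xi)=Q\chi(\Sigma_t)\beta_t-QK_t(\alpha_t-\alpha)=tG\xi+o(t)
\]
uniformly in $\xi$. Therefore $\xi\mapsto\xi-G^\dagger\Phi(\xi)/t$ maps the unit ball of $\mathcal E^\perp$ into a ball of radius $o(1)$ about zero. Brouwer's theorem supplies a fixed point, at which $\|\xi\|=o(1)$ and $\Phi(\xi)=0$. We use this $\xi$ from now on. The matrix $K_t$ has rank $u$, so $\theta_t$ has envelope dimension exactly $u$. By \eqref{tangent},
\begin{equation}\label{drift}
\sqrt n\,\ell^T(\theta_t-\theta)/\sigma\to s .
\end{equation}

\emph{The law of $y$ given $x$.} Put $\vartheta=te_\xi^Tw$ and $\mathcal X=\{x:|\vartheta|\le\tau/(4k)\}$. For $x\in\mathcal X$, multiply the conditional law by $1+\nu(x)\psi(\epsilon)$, where
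\[
\nu(x)=-\frac{\E[\psi(\epsilon-\vartheta)\mid x]}{\E[\psi(\epsilon)\psi(\epsilon-\vartheta)\mid x]} .
\]
The numerator is at most $|\vartheta|$ in absolute value, and the denominator is at least $\varsigma-k|\vartheta|\ge3\tau/4$. Thus $|\nu\psi|\le1/3$, and by \eqref{model} we obtain a probability law. Under it, $\psi(y-w^T\gamma_t)=\psi(\epsilon-\vartheta)$ has conditional mean zero. For $x\notin\mathcal X$, translate the conditional law by $\vartheta$ instead, and set $\nu(x)=0$. This defines a law $P_{n,s}$ in the EHR model with $\theta_{n,s}=\theta_t$.

\emph{Local asymptotic normality.} By (ii), $\Pr(x\notin\mathcal X)\le C\,\E\vartheta^4=O(n^{-2})$. On $\mathcal X$,
\[
|\nu-\omega^*\vartheta|\le C|\vartheta|\,\big\{\Pr(d\le|\vartheta|\mid x)+|\vartheta|\big\},
\]
and the expression in braces is bounded and tends to zero in probability. By the Cauchy--Schwarz inequality, $\E(\nu-\omega^*\vartheta)^2=o(t^2)$. Define $Y$ by $1+tY=(1+t\bar\pi_\xi)(1+\nu\psi(\epsilon))$. Then $\E Y=0$. The cross term $\bar\pi_\xi\nu\psi(\epsilon)$ is $O(n^{-1/4})$ in $L^2$, so $\E(Y-\varphi)^2\to0$ and $Y\in\mathcal U_2$.

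With probability tending to one, all $x_i$ lie in $\mathcal X$, and the likelihood ratio is then $\prod_i(1+tY_i)$. Since $\max_i|tY_i|=o_p(1)$ and $t^2\sum_iY_i^2=s^2+o_p(1)$, its logarithm equals
\[
sZ_n-s^2/2+o_p(1),\qquad Z_n=\frac1{\sigma\sqrt n}\sum_{i=1}^n\varphi(y_i,x_i)\overset d\to N(0,1).
\]
This gives contiguity and convergence to the experiment $\{N(s,1):s\in\R\}$. By \eqref{drift} and the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5), the risk in the statement is at least the minimax squared error for $s$ in that experiment, which is one. The last assertion follows from \eqref{expansion}, \eqref{drift} and Le Cam's third lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Integration by parts gives $\E\psi'(\epsilon)=\E\psi^2(\epsilon)=:J$. Under $P_\beta$ we have $\Sigma=I-\beta\beta^T/2$, $V=\Sigma^{-1}/J$ and $D=W=Q/2$. With $\mathcal I=J+1/2$, formula \eqref{closed} becomes
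\[
\sigma_\beta^2=2\beta_1^2/J+(1-\beta_1^2)/\mathcal I .
\]
Sufficiency follows from Theorem \ref{main}(a).

For necessity, suppose that such $T_n$ exist and that $p/n\not\to0$. Pass to a subsequence on which $q=\lfloor c_0n\rfloor\le p-1$ for some $c_0\in(0,1/4]$. Let $\mathcal C$ be the set of unit vectors whose coordinates $2,\dots,q+1$ equal $\pm q^{-1/2}$ and whose other coordinates vanish.

Take any sequence $b\in\mathcal C$ and consider $\beta(t)=b\cos t+e_1\sin t$, where $e_1$ is the first coordinate vector. The likelihood ratios along this path depend only on $(y,e_1^Tx,b^Tx)$. The laws of this triple form a smooth one-parameter family that does not depend on $b$ or $p$. Its information at zero is $\mathcal I$, and its normalized score is
\[
Z_n(b)=\frac1{\sqrt n}\sum_{i=1}^nx_{i1}\{\psi(y_i-x_i^Tb)-x_i^Tb\}.
\]
By assumption, $U_n=\sqrt nT_n\overset d\to N(s,1/\mathcal I)$ under $\beta(s/\sqrt n)$. Let $(U,Z)$ be a subsequential limit of $(U_n,Z_n(b))$ under $P_b$. Both of its marginals are normal, and Le Cam's third lemma gives $\E[Ue^{sZ-s^2\mathcal I/2}]=s$ for all $s$. Differentiating at zero gives $\E[UZ]=1$, whence $\E(U-Z/\mathcal I)^2=0$. Since the sequence $b$ was arbitrary,
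\begin{equation}\label{forced}
U_n-Z_n(b)/\mathcal I\to0\quad\text{in $P_b$-probability, uniformly over }b\in\mathcal C .
\end{equation}

Now draw $b$ uniformly from $\mathcal C$, draw the data from $P_b$, and draw $b'$ from the posterior, independently of $b$ given the data. The pairs $(b,\text{data})$ and $(b',\text{data})$ have the same law. So \eqref{forced} implies $Z_n(b)-Z_n(b')=o_p(1)$.

Under every $P_b$ with $b\in\mathcal C$, the $x_{i1}$ are independent standard normal variables, independent of the remaining data. They do not enter the posterior, so they are independent of $b$, $b'$ and the remaining data jointly. Given the latter, $Z_n(b)-Z_n(b')$ is centered normal. Its variance is at least $n^{-1}\sum_i\{x_i^T(b-b')\}^2$, because $t\mapsto\psi(y-t)-t$ has slope at most $-1$.

Given $b$, columns $2,\dots,q+1$ of the design form a standard Gaussian $n\times q$ matrix multiplied by a matrix with singular values at least $2^{-1/2}$. Since $q\le n/4$, the Gaussian matrix has smallest singular value at least $\sqrt n/4$ with probability tending to one (Davidson and Szarek, 2001). On that event the conditional variance is at least $\|b-b'\|^2/32$. Hence $\|b-b'\|=o_p(1)$, and by boundedness $\E\|b-b'\|^2\to0$.

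We contradict this by Assouad's argument. Suppose that $b,\bar b\in\mathcal C$ differ in one coordinate. Using $\rho(\epsilon+t)\le\rho(\epsilon)+t\psi(\epsilon)+t^2/2$, we find
\[
\mathrm{KL}(P_b,P_{\bar b})\le\tfrac12\|b-\bar b\|^2+\tfrac14\{1-(b^T\bar b)^2\}\le\|b-\bar b\|^2=4/q .
\]
The two error probabilities of any test between these laws, based on $n$ observations, therefore sum to at least $\frac12e^{-4n/q}$ (Tsybakov, 2009, Lemma 2.6). The vector $b'$ is a randomized function of the data, so each of its $q$ signs differs from that of $b$ with probability at least $\frac14e^{-4n/q}$. Each disagreement contributes $4/q$ to $\|b-b'\|^2$. Thus $\E\|b-b'\|^2\ge e^{-4n/q}\to e^{-4/c_0}>0$, a contradiction.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Basa, J., Cook, R.~D., Forzani, L. and Marcos, M. (2024). Asymptotic distribution of one-component partial least squares regression estimators in high dimensions. \emph{Canad. J. Statist.} 52.
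\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.
\item Chang, W. and Kuchibhotla, A.~K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\item Cook, R.~D. and Forzani, L. (2019). Partial least squares prediction in high-dimensional regression. \emph{Ann. Statist.} 47, 884--908.
\item Cook, R.~D., Helland, I.~S. and Su, Z. (2013). Envelopes and partial least squares regression. \emph{J. R. Statist. Soc. B} 75, 851--877.
\item Cook, R.~D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. \emph{Statist. Sinica} 20, 927--1010.
\item Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1, 317--366.
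\item Ding, S., Su, Z., Zhu, G. and Wang, L. (2021). Envelope quantile regression. \emph{Statist. Sinica} 31.
\item El Karoui, N. (2013). Asymptotic behavior of unregularized and ridge-regularized high-dimensional robust regression estimators: rigorous results. arXiv:1311.2445.
\item Fan, J., Weng, H. and Zhou, Y. (2019). Optimal estimation of functionals of high-dimensional mean and covariance matrix. arXiv:1908.07460.
\item Ferguson, T.~S. (1958). A method of generating best asymptotically normal estimates with application to the estimation of bacterial densities. \emph{Ann. Math. Statist.} 29, 1046--1062.
\item Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. \emph{J. Bus. Econom. Statist.} 39, 338--357.
\item Helland, I.~S. (1990). Partial least squares regression and statistical models. \emph{Scand. J. Statist.} 17, 97--114.
\item Jacobson, T. and Kwon, O.-R. (2025). Envelope-guided regularization for improved prediction in high-dimensional multivariate regression. arXiv:2501.11791.
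\item Koltchinskii, V., L\"offler, M. and Nickl, R. (2020). Efficient estimation of linear functionals of principal components. \emph{Ann. Statist.} 48, 464--490.
\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{Adv. Neural Inf. Process. Syst.} 31.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Ma, L., Kang, H. and Liu, L. (2022). Semiparametric efficient dimension reduction in multivariate regression with an inner envelope. arXiv:2205.11573.
\item Robinson, P.~M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. \emph{Econometrica} 55, 875--891.
\item Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.} 14, 1139--1151.
\item Stone, C.~J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} 5, 595--620.
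\item Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. \emph{Int. Math. Res. Not.}; arXiv:1606.03557.
\item Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wu, M., Antonelli, J. and Su, Z. (2025). Envelope-based partial least squares in functional regression. arXiv:2505.14876.
\item Zhou, J., Venkataramanan, R. and Zou, H. (2026). Precise asymptotics for dense high-dimensional Huber regression under heteroscedasticity. arXiv:2610.20798.
\item Zhou, L., Cook, R.~D. and Zou, H. (2020, 2024). Enveloped Huber regression. arXiv preprint, November 2020; \emph{J. Amer. Statist. Assoc.} 119, 2722--2732.
\end{list}

\end{document}
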